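# Sparse PCA-Like Regression Without Sign Reversals

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ PCA regression can be imitated using a few of the original features, chosen before the targets are seen. If the data matrix has rank $k$, then $k$ features reproduce every fit. One reason to want such a model is to read its weights. We ask how many features are needed if the sparse model may not contradict PCA regression about the *sign* of any weight.

There is a sharp threshold at $k^2/2$. For data of rank $k$, some $k(k+1)/2$ features reproduce every fit with the correct signs. With $9k$ fewer features, every selection can fail completely: on some target that PCA regression fits exactly, the best correctly signed model is zero. We also determine, for every list of top singular values and every accuracy, the worst-case number of features up to absolute constants. Our algorithms are deterministic and only rescale the PCA regression weights. Our lower bounds allow arbitrary refitting.

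## 1 Introduction

Regression weights have been read as statements about the direction of an effect since the nineteenth century. Given a data matrix $X\in\mathbb R^{n\times d}$ and targets $y\in\mathbb R^n$, one finds weights $w$ that make $\|y-Xw\|_2$ small, and reports that feature $j$ raises or lowers the prediction according to the sign of $w_j$. When the features are nearly collinear, a standard way to stabilize the weights is to regress on the top $k$ principal components.

Boutsidis, Drineas and Magdon-Ismail [2] showed that a few columns of $X$, selected without looking at $y$, achieve nearly the same in-sample error as this regression. Interpretability is one of their motivations. Their guarantees concern the fit, however, so a feature with a positive PCA regression weight may receive a negative weight in the sparse model. We determine what it costs to rule this out.

**Basic notation.** We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The standard basis vectors are $e_j$, the indicator vector of a set $T$ is $\mathbf 1_T$, and $\circ$ is the entrywise product. The matrix $[A;B]$ is $A$ stacked on $B$. Algorithms use exact real arithmetic, with eigendecomposition and scalar root finding as primitives.

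**Top-$k$ PCA regression.** Let $k\le\operatorname{rank}X$ and fix a truncated SVD $X_k=U_k\Sigma_kV_k^T$, with singular values $\sigma_1\ge\dots\ge\sigma_k$. Let $v_j^T$ be the $j$-th row of $V_k$, so that $\sum_jv_jv_j^T=I_k$. Put
$$E=X-X_k,\qquad \Delta_k=\|E\|_F/\sigma_k .$$
The PCA regression weights are $w^*=V_k\Sigma_k^{-1}U_k^Ty$. For a matrix of targets $Y$ they are $W^*=V_k\Sigma_k^{-1}U_k^TY$.

With $r$ columns, the in-sample error in [2] exceeds $\|Y-XW^*\|_F$ by at most $(1+\sqrt{9k/r})\Delta_k\|Y\|_2$ for a deterministic algorithm. For a randomized algorithm the excess is $O(\sqrt{k\ln(20k)/r})\,\Delta_k\|Y\|_2$.

**Problem formulation.** Call $w$ *faithful* for $y$ if $w_jw_j^*\ge0$ for all $j$. For a set $J$ of columns, define
$$\operatorname{err}(J)=\sup_{\|y\|_2=1}\Big(\min_{w}\|y-Xw\|_2-\|y-Xw^*\|_2\Big),$$
where the minimum is over faithful $w$ supported on $J$. Thus $J$ is chosen before the target, and the weights may depend on the target in any way. The choice $w=0$ shows that $\operatorname{err}(J)\le1$. We seek small sets with small error.

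## 2 Our contributions

Our algorithms return a sparse nonnegative diagonal matrix $D$ and use the weights $Dw^*$, which are always faithful. In the language of [2], the sparse eigenfeatures are $DV_k$. Each surviving loading keeps its sign, and the $k$ regression coefficients are those of PCA regression itself.

**Theorem 1** (Faithful Feature Extraction). *Let $\rho=\operatorname{rank}(U_k^TY)\geq 1$ and $N=k\rho-\binom\rho2$. For every $r\ge N$, a deterministic polynomial-time algorithm finds a diagonal $D\succeq0$ with at most $r$ nonzero entries such that*
$$\|Y-XDW^*\|_F\le\|Y-XW^*\|_F+\min\Big\{1,\ 11\sqrt{\frac{\rho}{r-N}}\Big\}\,\Delta_k\|Y\|_2 .$$
*For $r=N$ the minimum is read as $1$. If $\rho$ is replaced by $k$, so that $N=k(k+1)/2$, then one matrix $D$ works for all $Y$.*

A single known target therefore needs only $k$ columns when $\Delta_k=0$, while a selection made in advance uses $k(k+1)/2$. The second number cannot be lowered. Slightly below it, faithful models can be useless.

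**Theorem 2** (Total Sign Reversal).

*(a) For every $k$ there is a matrix of rank $k$ such that $\operatorname{err}(J)\ge1/k$ whenever $|J|<k(k+1)/2$.*

*(b) For every $k\ge10$ there is a matrix $X$ of rank $k$ with $\binom{k-8}2$ special columns. For each special column $j_0$ there is a target $y$ with $Xw^*=y$ and*
$$w_j^*\,(X^Ty)_j<0\qquad\text{for every }j\ne j_0 .$$
*Consequently, $\operatorname{err}(J)=1$ whenever $|J|<\binom{k-8}2$.*

The consequence holds because a faithful $w$ that omits $j_0$ has $y^TXw\le0$, and so $\|y-Xw\|_2\ge\|y\|_2$. For rank-$k$ data, the worst-case error thus falls from $1$ to $0$ within a window of fewer than $9k$ columns near $k^2/2$.

Randomization does not help. A random set of $r$ columns misses some fixed special column with probability at least $1-r/\binom{k-8}2$. On this matrix the algorithms of [2] obtain exact fits from $O(k\log k)$ columns, and for large $k$ they must reverse signs on some target to do so.

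The matrix in (b) is very ill-conditioned. Our last theorem treats every spectrum. Put $\kappa_{ab}=\max\{\sigma_a/\sigma_b,\sigma_b/\sigma_a\}$ for $a,b\le k$. For $0<\epsilon\le1/2$, define
$$h_a=\max\big\{h\in\mathbb N:\ \text{at least }h\text{ indices }b\le k\text{ have }\kappa_{ab}\ge\epsilon\sqrt h\,\big\},\qquad H=\sum_{a=1}^kh_a .$$
Since $\kappa_{ab}\ge1$, we have $\min\{k,\lfloor\epsilon^{-2}\rfloor\}\le h_a\le k$.

**Theorem 3** (Optimal Sparsity for Every Spectrum). *Fix $\sigma_1\ge\dots\ge\sigma_k>0$, $\Delta\ge0$ and $0<\epsilon\le1/2$. Let $r^*$ be the least $r$ such that every $X$ with these top singular values and with $\Delta_k\le\Delta$ has a set $J$ with $|J|\le r$ and $\operatorname{err}(J)\le\epsilon$. Then, with absolute constants,*
$$r^*=\Theta\big(H+\Delta^2/\epsilon^2\big).$$
*A deterministic polynomial-time algorithm attains the upper bound with weights $Dw^*$, where $D$ does not depend on $y$.*

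In particular, solving a sign-constrained regression for each target saves at most a constant factor, in the worst case, over one fixed rescaling. Here are some values of $H$. In the last two rows, $\epsilon$ and $\alpha>0$ are fixed.

| Top $k$ singular values | Order of $H$ |
|---|---|
| all equal | $\min\{k^2,\ k/\epsilon^2\}$ |
| half equal to $\kappa\geq 1$, half equal to $1$ | $\min\{k^2,\ k\kappa^2/\epsilon^2\}$ |
| $\sigma_a=a^{-\alpha}$ | $k^{2-1/(2\alpha+1)}$ |
| $\sigma_a=2^{-a}$ | $k^2$ |

## 3 Connections with prior work

The closest work is [2]. Related results give optimal bounds for reconstructing $X$ from its columns [3, 8] or from sparse features [13], and guarantees for sketched PCA regression [15]. None of these controls signs. To our knowledge, the number of columns needed for faithful regression has not been studied.

Sign changes caused by dropping variables are a classical concern in statistics [12], and regression with prescribed signs is studied in [14]. Multiplying an initial estimate by sparse nonnegative factors is Breiman's nonnegative garrote [4]. The garrote fits its factors to the target, whereas our factors can serve all targets at once.

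When $\Delta_k=0$, known tools give two upper bounds for our problem. Carathéodory's theorem gives $k(k+1)/2$ columns, and spectral sparsification [1] gives $O(k\sigma_1^2/(\sigma_k\epsilon)^2)$. Theorem 3 improves on the better of the two by a polynomial factor for natural spectra. For $\sigma_a=a^{-1/2}$ and fixed $\epsilon$, both give order $k^2$, and the answer is $k^{3/2}$.

Our sparsifiers use the repeated partial coloring of Reis and Rothvoss [17]. Linear side constraints were added to that method in [10, 11], with a size that depends on the ambient dimension. Cohen, Nelson and Woodruff [5] replaced dimension by stable rank, without side constraints. Lemma 6 has both properties, and it handles many matrices at different accuracies with additive cost. Its proof combines the deterministic walk of [11, 16] with the weighted barrier of [5]. Lemma 5 is a version of Maurey's sampling bound with exact constraints.

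The closest lower bound is due to Ivanov, Naszódi and Polyanskii [9]. They show that a nonsymmetric rank-one decomposition of the identity can need quadratically many terms to be approximated in norm. Their result concerns one fixed choice of coefficients. Theorem 2 lets the nonnegative coefficients vary with the target, rules out every nontrivial approximation, and has the optimal leading constant. Its proof uses the neighborliness of the moment curve [7]. The example that forces $\Delta^2/\epsilon^2$ columns is the standard one from [3, 6].

## 4 Our algorithms

### 4.1 A structural result

For a diagonal matrix $D$, write $\Xi=V_k^T(D-I)V_k$. Since $X=U_k\Sigma_kV_k^T+E$,
$$X(D-I)W^*=\big(U_k\Sigma_k\Xi+E(D-I)V_k\big)\Sigma_k^{-1}U_k^TY. \tag{1}$$

**Lemma 4** (Certificates). *(a) If $D\succeq0$ is diagonal and supported on $J$, then*
$$\operatorname{err}(J)\le\|\Sigma_k\Xi\Sigma_k^{-1}\|_2+\|E(D-I)V_k\|_2/\sigma_k .$$
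*(b) If nonzero $c,c'\in\mathbb R^k$ satisfy $(v_j^Tc)(v_j^Tc')\ge0$ for all $j\in J$, then*
$$\operatorname{err}(J)\ge\frac{-c^Tc'}{\|\Sigma_kc\|_2\,\|\Sigma_k^{-1}c'\|_2}.$$

*Proof.* Part (a) follows from (1) and the triangle inequality.

For (b), take a small $\tau>0$ and let $y=U_k\Sigma_k(c+\tau c')$. Then $w^*=V_k(c+\tau c')$ and $Xw^*=y$. If $j\in J$ and $v_j^Tc'\ne0$, then $w_j^*$ is nonzero and has the sign of $v_j^Tc'$. Hence every faithful $w$ supported on $J$ has $w^TV_kc'\ge0$. With $z=U_k\Sigma_k^{-1}c'$, this gives
$$z^T(Xw-y)\ge-(c+\tau c')^Tc'.$$
Divide by $\|z\|_2\|y\|_2$, apply Cauchy–Schwarz, and let $\tau\to0$. ∎

### 4.2 Rescaling under linear constraints

Both algorithms use the loop in Table 1. Given a subspace $\mathcal H\subseteq\mathbb R^d$, it maintains $t\ge0$ and $t-\mathbf 1\in\mathcal H$. A coordinate of $x$ is called *frozen* if it equals $\pm1$.

> **Table 1: Sparsify**
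>
> 1. Set $t=\mathbf 1$.
> 2. Let $J$ be the support of $t$ and let $\nu=|J|$. If $\nu$ is small enough, return $D=\operatorname{diag}(t)$.
> 3. Find $x\in[-1,1]^J$, extended by zeros, with $t\circ x\in\mathcal H$ and many frozen coordinates.
> 4. Replace $x$ by $-x$ if needed, so that at least half of the frozen coordinates equal $-1$.
> 5. Set $t\leftarrow t\circ(\mathbf 1+x)$ and go to step 2.

The next two subsections give two implementations of step 3.

### 4.3 Selection above the threshold

**Lemma 5.** *Let $z_1,\dots,z_d$ be Euclidean vectors with $L=\sum_j\|z_j\|_2$. Let $\mathcal H$ have codimension at most $N$, and let $r>N$. In deterministic polynomial time one can find $t\ge0$ with at most $r$ nonzero entries, $t-\mathbf 1\in\mathcal H$, and*
$$\Big\|\sum_j(t_j-1)z_j\Big\|_2\le\frac{11L}{\sqrt{r-N}}.$$

*Proof.* Run Sparsify while $\nu>r$, also maintaining $\sum_jt_j\|z_j\|_2=L$. In a given round put $s=\nu-N-1\ge r-N$. The conditions $t\circ x\in\mathcal H$ and $\sum_jx_jt_j\|z_j\|_2=0$ define a subspace $\mathcal K\subseteq\mathbb R^J$ of dimension at least $s$. Consider
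$$Q(x)=\Big\|\sum_jx_jt_jz_j\Big\|_2^2-\frac{2L}s\sum_jt_j\|z_j\|_2\,x_j^2 .$$
In the variables $\xi_j=(t_j\|z_j\|_2)^{1/2}x_j$, this is $\|G\xi\|_2^2-(2L/s)\|\xi\|_2^2$ for a matrix with $\|G\|_F^2=L$. At most $s/2$ squared singular values of $G$ exceed $2L/s$. So $Q$ is not positive definite on any subspace of dimension greater than $s/2$.

Start at $x=0$. While fewer than $s/2$ coordinates are frozen, there is a nonzero $g\in\mathcal K$ that vanishes on them and has $Q(g)\le0$. The function $Q$ is concave on the line $x+\mathbb Rg$. We can therefore move to one of the two points where this line leaves the cube without increasing $Q$. This freezes another coordinate.

At the end $Q(x)\le0$, so $\|\sum_jx_jt_jz_j\|_2\le L\sqrt{2/s}$. The round removes at least $s/4$ columns, so the next value of $s$ is at most $3s/4$. Summing backward from the last round bounds the total error by
$$\frac{\sqrt2}{1-\sqrt{3/4}}\cdot\frac L{\sqrt{r-N}}\le\frac{11L}{\sqrt{r-N}}.\qquad∎$$

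*Proof of Theorem 1.* Let $B\in\mathbb R^{k\times\rho}$ be an orthonormal basis of the range of $\Sigma_k^{-1}U_k^TY$. For the statement about all $Y$, take $B=I_k$. Impose $\Xi B=0$. Because $\Xi$ is symmetric, this amounts to $N$ linear conditions on $D-I$. By (1) and $EV_k=0$,
$$\|X(D-I)W^*\|_F\le\|EDV_kB\|_F\,\|Y\|_2/\sigma_k .$$

For the first bound, minimize $\sum_jD_{jj}\|Ee_j\|_2^2$ over nonnegative diagonal matrices satisfying these conditions. The identity is feasible, and a basic optimal solution has at most $N$ nonzero entries. Since $B^TV_k^TDV_kB=I$, this solution satisfies
$$\|EDV_kB\|_F\le\|ED^{1/2}\|_F\,\|D^{1/2}V_kB\|_2\le\|E\|_F .$$

For the second bound, apply Lemma 5 to $z_j=Ee_jv_j^TB$ with the Frobenius norm. These matrices sum to zero, and $L\le\sqrt\rho\,\|E\|_F$ by Cauchy–Schwarz. Return the better of the two solutions. ∎

### 4.4 Simultaneous spectral sparsification

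**Lemma 6.** *Let $\{Z_\ell\}$ be a finite nonempty family of matrices with $d$ columns and $\beta_\ell:=\|Z_\ell\|_2^2\ge1$. Put $m=\sum_\ell\beta_\ell\|Z_\ell\|_F^2$, and let $\mathcal H$ have codimension at most $N$. In deterministic polynomial time one can find $D=\operatorname{diag}(t)\succeq0$ with $O(N+m)$ nonzero entries, $t-\mathbf 1\in\mathcal H$, and*
$$\|Z_\ell(D-I)Z_\ell^T\|_2\le1\qquad\text{for all }\ell .$$

*Proof.* Run Sparsify while $\nu>C(N+m)$, for a large absolute constant $C$. In a given round let
$$z_{\ell j}=\sqrt{t_j}\,Z_\ell e_j,\qquad B_\ell=\sum_jz_{\ell j}z_{\ell j}^T,\qquad \delta=\sqrt{2m/\nu}.$$
One extra linear condition on $x$ keeps $\sum_\ell\beta_\ell\operatorname{tr}B_\ell=m$. Assume inductively that the error accumulated so far is at most $1$, so that $\|B_\ell\|_2\le2\beta_\ell$. We will freeze $\nu/4$ coordinates while ensuring
$$\Big\|\sum_jx_jz_{\ell j}z_{\ell j}^T\Big\|_2\le1026\,\delta\qquad\text{for all }\ell. \tag{2}$$
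Each round then reduces $\nu$ to at most $7\nu/8$. The errors up to any round sum to at most $1026\sqrt{2/C}/(1-\sqrt{7/8})$, which is at most $1$ for large $C$. This completes the induction, so it remains to achieve (2).

*The potential.* List each $\ell$ twice, once with each sign in $A_\ell(x)=\pm\sum_jx_jz_{\ell j}z_{\ell j}^T$. Now $\sum_\ell\beta_\ell\operatorname{tr}B_\ell=2m$. Restrict the matrices with index $\ell$ to the range of $B_\ell$, and define
$$\Phi(x)=\min_{u>\max_\ell\lambda_{\max}(A_\ell(x))}\Big(u+\frac1\nu\sum_\ell\beta_\ell\operatorname{tr}\big[B_\ell(uI-A_\ell(x))^{-1}\big]\Big).$$
The minimum is attained because the expression diverges at both ends of the interval. We have $\Phi(0)=2\delta$ and $\Phi(x)\ge\max_\ell\|A_\ell(x)\|_2$. At the minimizer, the matrices $R_\ell=(uI-A_\ell(x))^{-1}$ satisfy $\sum_\ell\beta_\ell\operatorname{tr}(B_\ell R_\ell^2)=\nu$.

*The direction.* Put
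$$a_j=\sum_\ell\beta_\ell\,z_{\ell j}^TR_\ell z_{\ell j},\qquad b_j=\sum_\ell z_{\ell j}^TR_\ell B_\ell R_\ell z_{\ell j}.$$
By Cauchy–Schwarz and by $\|B_\ell\|_2\le2\beta_\ell$, respectively,
$$\sum_ja_j=\sum_\ell\beta_\ell\operatorname{tr}(B_\ell R_\ell)\le\sqrt{2m\nu}=\nu\delta,\qquad \sum_jb_j=\sum_\ell\operatorname{tr}(B_\ell R_\ell B_\ell R_\ell)\le2\nu .$$
Call $j$ *good* if $a_j\le8\delta$ and $b_j\le16$. At least $3\nu/4$ coordinates are good. The positive semidefinite form
$$Q(g)=\frac1\nu\sum_\ell\beta_\ell\operatorname{tr}\big[B_\ell R_\ell A_\ell(g)R_\ell A_\ell(g)R_\ell\big]$$
has $Q(e_j)\le a_jb_j/\nu$. Its trace on the good coordinates is therefore at most $128\delta$.

Suppose fewer than $\nu/4$ coordinates are frozen. Consider vectors $g$ supported on the good unfrozen coordinates that satisfy the $N+1$ linear conditions above, together with
$$g^Tx=0,\qquad\sum_\ell\beta_\ell\operatorname{tr}\big[B_\ell R_\ell A_\ell(g)R_\ell\big]=0 .$$
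They form a space of dimension at least $\nu/2-N-3\ge\nu/4$. This space contains a unit vector with $Q(g)\le512\delta/\nu$.

*The step.* Since $\beta_\ell\ge1$, we have $\|R_\ell^{1/2}A_\ell(g)R_\ell^{1/2}\|_2\le\sum_ja_j\le\nu\delta$. For symmetric $T$ with $\|T\|_2\le1/2$, we have $(I-T)^{-1}\preceq I+T+2T^2$. Keeping $u$ fixed therefore gives
$$\Phi(x+\tau g)\le\Phi(x)+2\tau^2Q(g)\qquad\text{for }0\le\tau\le\frac1{2\nu\delta}.$$
Start at $x=0$ and always take the largest such step that stays in the cube. Since $g\perp x$, the squared step lengths sum to $\|x\|_2^2\le\nu$. Thus $\Phi\le2\delta+1024\delta$ throughout, which proves (2). Each step has full length or freezes a coordinate, so there are $O(\nu^3)$ steps. ∎

### 4.5 Selection adapted to the spectrum

The matrix $\Sigma_k\Xi\Sigma_k^{-1}$ magnifies the entries of $\Xi$ that join very different singular values. We force those entries to vanish and bound the others spectrally.

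*Proof of the upper bound in Theorem 3.* It suffices to achieve error $9\epsilon$, because replacing $\epsilon$ by $\epsilon/9$ multiplies each $h_a$ by at most $162$.

Divide $\{1,\dots,k\}$ into the nonempty classes $I_p=\{a:2^p\le\sigma_a<2^{p+1}\}$. Let $k_p=|I_p|$, let $P_p$ be the coordinate projector onto $I_p$, and let $\bar h_p=\min_{a\in I_p}h_a$. Fix a total order $\trianglelefteq$ on the classes such that $q\trianglelefteq p$ implies $k_q\le k_p$. For $q\trianglelefteq p$, including $q=p$, define $\theta_{pq}>0$ by
$$\theta_{pq}^2=\frac{2^{|p-q|}}{3\epsilon\sqrt{\bar h_p}}.$$
Call $(p,q)$ *far* if $\theta_{pq}>1$ and *near* otherwise. Summing two geometric series gives
$$\sum_{q:\,(p,q)\text{ near}}\theta_{pq}^2\le4\qquad\text{for every }p. \tag{3}$$
We now list the inputs for one application of Lemma 6.

*Far pairs.* Impose $P_p\Xi P_q=0$ for every far pair. To count these conditions, let $a\in I_p$ have $h_a=\bar h_p$. If $(p,q)$ is far and $b\in I_q$, then
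$$\kappa_{ab}\ge2^{|p-q|-1}>\tfrac32\epsilon\sqrt{h_a}\ge\epsilon\sqrt{h_a+1}.$$
By the maximality of $h_a$, there are at most $h_a$ such indices $b$. The number of conditions is thus at most $\sum_pk_p\bar h_p\le H$.

*Near pairs.* For each $q$ let
$$L_q=\sum_{p:\,(p,q)\text{ near}}\frac{2^{|p-q|}}{\epsilon\,\theta_{pq}}P_p=\sum_{p:\,(p,q)\text{ near}}3\sqrt{\bar h_p}\,\theta_{pq}P_p .$$
By (3), $\sum_q\|L_q\|_F^2\le36H$. If $L_q\ne0$, then $\lambda_q:=\|L_q\|_2\ge1$. Also $\lambda_q^2k_q\le\|L_q\|_F^2$, because every class in the sum has size at least $k_q$. Include the matrix
$$Z_q=\big[\lambda_q^{-1/2}L_qV_k^T;\ \lambda_q^{1/2}P_qV_k^T\big].$$
It has $\lambda_q\le\|Z_q\|_2^2\le2\lambda_q$ and contributes at most $4\|L_q\|_F^2$ to $m$. The off-diagonal block of $Z_q(D-I)Z_q^T$ is $L_q\Xi P_q$.

*The tail.* If $\epsilon^{-2}\le k$, include $\epsilon^{-1/2}[E/\sigma_k;\ V_k^T]$. Its two blocks have orthogonal row spaces, so its squared spectral norm is $1/\epsilon$. It contributes $(\Delta_k^2+k)/\epsilon^2\le\Delta_k^2/\epsilon^2+2H$ to $m$.

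If $\epsilon^{-2}>k$, then $H=k^2$. Impose $(X_{2k}-X_k)(D-I)V_k=0$, which is at most $k^2$ more conditions. The remainder $E'=X-X_{2k}$ has $\|E'\|_2^2\le\|E\|_F^2/k$. With $\beta=\max\{1,\Delta_k/(\epsilon\sqrt k)\}$, include
$$\big[E'/(\epsilon\sigma_k\sqrt\beta);\ \sqrt\beta\,V_k^T\big].$$
Its squared spectral norm is $\beta$, and it contributes at most $2\Delta_k^2/\epsilon^2+k$ to $m$.

*Combining the blocks.* Lemma 6 returns $D$ with $O(H+\Delta_k^2/\epsilon^2)$ nonzero entries such that the far blocks vanish and
$$\|L_q\Xi P_q\|_2\le1\ \text{ for all }q,\qquad\|E(D-I)V_k\|_2\le\epsilon\sigma_k .$$
Let $S=\sum_p2^pP_p$. Then
$$S\Xi S^{-1}=\sum_{(p,q)\text{ near}}2^{p-q}P_p\Xi P_q+\Big(\sum_{(p,q)\text{ near},\ p\ne q}2^{q-p}P_p\Xi P_q\Big)^T .$$
Each of the two sums has the form $\epsilon\sum_q\Theta_q(L_q\Xi P_q)P_q$. Here $\Theta_q$ is diagonal, with entries in $[0,\theta_{pq}]$ on $I_p$ if $(p,q)$ is near, and zero elsewhere. By (3), the norm of such a sum is at most
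$$\epsilon\,\Big\|\sum_q\Theta_q^2\Big\|_2^{1/2}\max_q\|L_q\Xi P_q\|_2\,\Big\|\sum_qP_q\Big\|_2^{1/2}\le2\epsilon .$$
The diagonal entries of $\Sigma_kS^{-1}$ lie in $[1,2)$, so $\|\Sigma_k\Xi\Sigma_k^{-1}\|_2\le8\epsilon$. Lemma 4(a) gives error at most $9\epsilon$. ∎

## 5 Hard data sets

To specify a matrix of rank $k$, we give vectors with $\sum_jv_jv_j^T=I_k$ and set $X=\Sigma_kV_k^T$. We twice use the *simplex* $s_0,\dots,s_m\in\mathbb R^m$, formed by the rows of an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{m+1}$. It satisfies
$$\sum_is_i=0,\qquad\sum_is_is_i^T=I_m,\qquad s_i^Ts_{i'}=\delta_{ii'}-\frac1{m+1}.$$

### 5.1 Total sign reversal

*Proof of Theorem 2(a).* Take the simplex in $\mathbb R^k$, the vectors $(s_i-s_{i'})/\sqrt{k+1}$ for $i<i'$, and $\Sigma_k=I$. Suppose $J$ misses the pair $(a,b)$. Every other vector is orthogonal to $s_a$ or to $s_b$. Lemma 4(b) with $c=s_a$ and $c'=s_b$ gives $\operatorname{err}(J)\ge1/k$. ∎

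For part (b) we construct two rankings that differ by one adjacent transposition. One will determine the signs of the weights, and the other the signs of $X^Ty$.

*Proof of Theorem 2(b).* Let $m=k-8$ and write $\mathbb R^k=\mathbb R^4\oplus\mathbb R^m\oplus\mathbb R^4$. Let $\psi(i)=(i,i^2,i^3,i^4)$. For a small $\tau>0$, put
$$g_i=(\tau\psi(i),\ e_i,\ \tau\psi(i)),\qquad1\le i\le m .$$
The special vectors are $g_a-g_b$ for $a<b$.

*Step 1: two rankings.* Fix $a<b$. The polynomial $-(i-a)^2(i-b)^2+i/(2m)$ takes distinct values on $\{1,\dots,m\}$, since their fractional parts differ. Its two largest values are at $a$ and $b$. Dropping its constant term and normalizing gives a unit vector $\phi\in\mathbb R^4$ such that $\phi^T\psi(i)$ has the same two properties. Set
$$c'=(\phi,\ e_a,\ 0),\qquad c=(0,\ e_b,\ \phi).$$
Then
$$g_i^Tc'=\delta_{ia}+\tau\phi^T\psi(i),\qquad g_i^Tc=\delta_{ib}+\tau\phi^T\psi(i).$$
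For small $\tau$, the first expression ranks $a$ first and $b$ second, and the other ranks $b$ first and $a$ second. They rank the remaining indices identically, with no ties. Hence every special vector $v\ne g_a-g_b$ satisfies
$$(v^Tc)(v^Tc')>0. \tag{4}$$

*Step 2: completing the vectors.* Let $o=(0,\mathbf 1,0)$. Since $\sum_{i<i'}(e_i-e_{i'})(e_i-e_{i'})^T+\mathbf 1\mathbf 1^T=mI_m$, we have
$$\sum_{i<i'}(g_i-g_{i'})(g_i-g_{i'})^T+oo^T=\operatorname{diag}(0,mI_m,0)+F,$$
where $F\to0$ as $\tau\to0$. Fix $\tau$ so small that Step 1 holds for all pairs and $\|F\|_2\le1/(8k)$. By the spectral theorem,
$$\frac1{8k}I-F=\sum_{l=1}^k\xi_l\xi_l^T,\qquad\|\xi_l\|_2^2\le\frac1{4k}.$$
Add the $2k$ vectors $(o\pm\sqrt k\,\xi_l)/\sqrt{2k}$. They satisfy (4) for every pair $(a,b)$, because $o^Tc=o^Tc'=1$, $\|c\|_2=\|c'\|_2=\sqrt2$, and $\sqrt k\|\xi_l\|_2\le1/2$.

The outer products of the added vectors sum to $oo^T+I/(8k)-F$. The outer products of all our vectors therefore sum to the positive diagonal matrix
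$$\Gamma=\operatorname{diag}(0,mI_m,0)+I/(8k).$$
Multiply all these vectors by $\Gamma^{-1/2}$ to obtain the $v_j$, and multiply each $c$ and $c'$ by $\Gamma^{1/2}$. This preserves (4) and the supports of $c$ and $c'$.

*Step 3: the targets.* Let $\sigma_l=\eta^l$ for a small $\eta>0$. For the pair $(a,b)$, put $q=4+a$ and $\mu=\eta^{2q+1}$. The vector $c'$ is supported on the first $q$ coordinates, and $c$ on the others. Thus both $\mu\Sigma_k^{-2}c'$ and $\mu^{-1}\Sigma_k^2c$ are $O(\eta)$ as $\eta\to0$. Take
$$y=\Sigma_k(c-\mu\Sigma_k^{-2}c').$$
Then $Xw^*=y$, and
$$w^*=V_kc+O(\eta),\qquad\mu^{-1}X^Ty=-V_kc'+O(\eta).$$
By (4), for small $\eta$ these vectors have strictly opposite signs on every column except $(a,b)$. There are finitely many pairs, so one $\eta$ works for all of them. ∎

### 5.2 A lower bound for every spectrum

The construction is a direct sum of copies of the following block.

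**Lemma 7.** *Let $A,B\subseteq\{1,\dots,k\}$ be disjoint, with sizes $M,m\ge1$. Suppose $\sigma_a/\sigma_b\ge2\epsilon\sqrt m$ for all $a\in A$ and $b\in B$, where $\epsilon\le1/2$. Take the simplex in $\mathbb R^B$ and let*
$$v_{ai}=\frac{e_a}{\sqrt{m+1}}+\frac{s_i}{\sqrt M},\qquad a\in A,\ 0\le i\le m .$$
*Their outer products sum to the identity on $\mathbb R^{A\cup B}$. Suppose they are rows of $V_k$ and $J$ contains at most half of them. Then some pair $c,c'$ in Lemma 4(b) certifies that $\operatorname{err}(J)>\epsilon$.*

*Proof.* The first claim follows from the simplex identities. It implies that all other rows of $V_k$ vanish on $A\cup B$.

By averaging, there is an $i$ for which $T=\{a\in A:(a,i)\notin J\}$ has size at least $M/2$. Put $\tau=(M(m+1))^{-1/2}$ and
$$c=-s_i-\tau\mathbf 1_T,\qquad c'=\Sigma_k^2\mathbf 1_T .$$
A selected row with $v^Tc'\ne0$ must be $v_{ai'}$ with $a\in T$ and $i'\ne i$. For such a row,
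$$v_{ai'}^Tc=\frac1{(m+1)\sqrt M}-\frac\tau{\sqrt{m+1}}=0 .$$
So Lemma 4(b) applies. Its bound equals $\sqrt{\zeta/(1+\zeta)}$, where
$$\zeta=\frac{\tau^2\|\Sigma_k\mathbf 1_T\|_2^2}{\|\Sigma_ks_i\|_2^2}\ge\frac{\tau^2(M/2)\cdot4\epsilon^2m}{m/(m+1)}=2\epsilon^2 .$$
Finally, $2\epsilon^2/(1+2\epsilon^2)>\epsilon^2$. ∎

*Proof of the lower bound in Theorem 3.* Let $f_a$ be the largest $f\le k$ with $\sigma_a/\sigma_{k+1-f}\ge\epsilon\sqrt f$. Let $f'_a$ be the largest $f\le k$ with $\sigma_f/\sigma_a\ge\epsilon\sqrt f$. Take $h_a$ indices as in the definition of $h_a$, and split them according to which ratio attains $\kappa_{ab}$. This shows that $h_a\le f_a+f'_a$.

Suppose first that $\sum_af_a\ge H/2$. Since $f_a$ is nonincreasing in $a$, the odd indices contribute at least $H/4$. For $i\ge2$ let
$$A_i=\{a\text{ odd}:2^i\le f_a<2^{i+1}\},\qquad B_i=\{b\text{ even}:2^{i-1}<k+1-b\le2^i\},$$
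and keep only those $i$ with $A_i\ne\emptyset$. For these $i$ we have $2^i\le k$ and $|B_i|=2^{i-2}$. All the sets are disjoint. For $a\in A_i$ and $b\in B_i$,
$$\sigma_a/\sigma_b\ge\epsilon\sqrt{f_a}\ge2\epsilon\sqrt{|B_i|}.$$

Form $V_k$ from the blocks of Lemma 7 for the pairs $(A_i,B_i)$, adding the row $e_a^T$ for each unused index $a$. Suppose $\operatorname{err}(J)\le\epsilon$. Then $|J|\ge k$, since otherwise some unit target is orthogonal to all selected columns. By Lemma 7, the number of columns that $J$ takes from block $i$ exceeds
$$|A_i|\,2^{i-3}\ge\frac1{16}\sum_{a\in A_i}f_a .$$
The odd indices outside all $A_i$ have $f_a\le3$. Therefore $H/4\le16|J|+3k\le19|J|$.

If instead $\sum_af'_a\ge H/2$, carry out the same construction for $\Sigma_k^{-1}$ with the indices reversed. Its certificates also apply to $\Sigma_k$, because the bound in Lemma 4(b) is unchanged when we invert $\Sigma_k$ and exchange $c$ with $c'$. In both cases $r^*\ge H/76$.

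It remains to obtain the tail term when $\Delta>0$. Choose an integer $p\ge2\Delta^2/\epsilon^2$ and let $u=\mathbf 1/\sqrt p\in\mathbb R^p$. Take
$$X=\operatorname{diag}(\sigma_1,\dots,\sigma_{k-1})\oplus\sigma_k\Big(uu^T+\frac\Delta{\sqrt p}(I-uu^T)\Big).$$
This matrix has the prescribed top singular values and $\Delta_k\le\Delta$. PCA regression fits $y=(0,u)$ exactly.

Suppose $w$ has $r\le\Delta^2/(4\epsilon^2)$ nonzero entries in the last block. If $r=0$, its error is at least $1$. Otherwise put $\tau=\sigma_ky^Tw$. Cauchy–Schwarz gives
$$\|y-Xw\|_2^2\ge(1-\tau)^2+\tau^2\Delta^2\Big(\frac1r-\frac1p\Big)\ge(1-\tau)^2+2\epsilon^2\tau^2\ge\frac{2\epsilon^2}{1+2\epsilon^2}>\epsilon^2 .$$
Hence $r^*\ge\max\{H/76,\ \Delta^2/(4\epsilon^2)\}$. ∎

## 6 Discussion

The error bounds of [2] do not depend on the ratios among the top $k$ singular values. Once signs must be preserved, those ratios decide whether the number of features grows linearly or quadratically in $k$. The quadratic cost comes from serving many targets with one selection, since Theorem 1 handles a single known target with $k$ columns.

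Our results concern the worst case. We have not run experiments or optimized the constants in Theorem 3. Three questions remain open. How does the error fall from $1$ to $0$ inside the window left by Theorem 2? What condition number is needed for total reversal? Do $O(k)$ columns preserve the signs for most targets drawn from a Gaussian distribution?

## References

[1] J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. In *STOC*, 2009.

[2] C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Sparse features for PCA-like linear regression. In *NIPS*, 2011.

[3] C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. In *FOCS*, 2011.

[4] L. Breiman. Better subset regression using the nonnegative garrote. *Technometrics*, 37, 1995.

[5] M. Cohen, J. Nelson, and D. Woodruff. Optimal approximate matrix product in terms of stable rank. In *ICALP*, 2016.

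[6] A. Deshpande and S. Vempala. Adaptive sampling and fast low-rank matrix approximation. In *RANDOM*, 2006.

[7] D. Gale. Neighborly and cyclic polytopes. In *Convexity*, Proc. Sympos. Pure Math. 7, 1963.

[8] V. Guruswami and A. Sinop. Optimal column-based low-rank matrix reconstruction. In *SODA*, 2012.

[9] G. Ivanov, M. Naszódi, and A. Polyanskii. Approximation of the average of some random matrices. *Journal of Functional Analysis*, 279, 2020.

[10] A. Jambulapati, V. Reis, and K. Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. In *SODA*, 2024.

[11] L. C. Lau, R. Wang, and H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146, 2024.

[12] E. Leamer. A result on the sign of restricted least-squares estimates. *Journal of Econometrics*, 3, 1975.

[13] M. Magdon-Ismail and C. Boutsidis. Optimal sparse linear encoders and sparse PCA. In *NIPS*, 2016.

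[14] N. Meinshausen. Sign-constrained least squares estimation for high-dimensional regression. *Electronic Journal of Statistics*, 7, 2013.

[15] L. Mor-Yosef and H. Avron. Sketching for principal component regression. arXiv:1803.02661, 2018.

[16] L. Pesenti and A. Vladu. Discrepancy minimization via regularization. In *SODA*, 2023.

[17] V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. In *SODA*, 2020.
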